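\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{Thm}{Theorem}
\newtheorem{Coro}{Corollary}
\newtheorem{Pro}{Proposition}
\newtheorem{Lem}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FDR}{\operatorname{FDR}}
\newcommand{\FDP}{\operatorname{FDP}}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Beta}{\operatorname{Beta}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\setlist{itemsep=2pt,topsep=4pt}
\allowdisplaybreaks
\title{\bfseries Conformal Testing with Growing Calibration Sets:\\ The Sharp Asymptotic Cost of Adaptive Stopping}
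\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
With $m$ tests, the conformal Benjamini--Hochberg (BH) procedure needs a calibration sample of order $m/k$ to make $k$ discoveries, but $k$ is not known in advance. We study procedures that draw calibration scores sequentially and decide from the data when to stop. Calibration and null scores are i.i.d.\ from an unknown distribution and independent of the alternative scores. Under the complete null with continuous scores, sampling until BH rejects has false discovery rate (FDR) tending to one as $m\to\infty$. A step-up rule with an explicit correction controls FDR for every $m$, including with atoms. We then determine the cost of adaptation as $m\to\infty$ at a fixed FDR level $\alpha$. Let $K$ be the number of rejections of BH at a fixed level $\gamma<\alpha$ with the null distribution known. These rejections can be recovered from $\lambda(m/K)\log\log m$ calibration scores, with worst-case probability tending to one, if and only if $\lambda\{\alpha-\gamma-\gamma\log(\alpha/\gamma)\}\ge1$. For each smaller $\lambda$ we find the limit of the best success probability. In sparse two-group models with a monotone likelihood ratio and non-negligible signals, a two-stage procedure matches the power of this oracle with at most $(1+o(1))I^{-1}\log\log m$ scores, where $I$ is the Kullback--Leibler divergence between the null and test distributions. Outside a vanishing set of sparsity exponents, no valid rank-based procedure can make a rejection with probability above $\alpha+o(1)$ using a fixed fraction fewer.
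\end{abstract}

\section{Introduction}\label{sec:intro}
A multiple testing procedure selects a set $\cR$ of rejections among $m$ hypotheses. Write $\cH_0$ for the true nulls, $\cH_1$ for the alternatives, $\pi_0=|\cH_0|/m$ and $R=|\cR|$. The usual error criterion is
\[
 \FDR=\EE[\FDP],\qquad \FDP=\frac{|\cR\cap\cH_0|}{R\vee1}.
\]
The BH procedure at level $\alpha$ finds the largest $r$ such that at least $r$ of the $p$-values are at most $\alpha r/m$, and rejects those hypotheses. Its FDR is at most $\pi_0\alpha$ for independent or positively regression dependent $p$-values \citep{bh1995,by2001}.

When the null distribution is available only through calibration scores $C_1,\ldots,C_n$, a test score $S_j$ is assigned the conformal $p$-value
\[
 P_j^{(n)}=\frac{1+\#\{i\le n:C_i\ge S_j\}}{n+1}.
\]
BH keeps its guarantee for these values when $n$ is fixed in advance \citep{mary2022,bates2023}. Because they are never below $1/(n+1)$, a rejection set of size $k$ requires $n+1\ge m/(\alpha k)$. \citet{mary2022} show that a sample of this order suffices to approach the power of the oracle that knows the null distribution, when $k$ alternatives are detectable. They also show that order $m$ is necessary when nothing is known about $k$. \citet{hennhofer2026} and \citet{choi2026} study further limits on power at a fixed size. \citet{deng2026} prove FDR control for randomized values that fill the rank grid, and conclude that randomization cannot in general replace additional calibration data. They ask how BH power depends on the calibration size, the signal distribution and the null proportion.

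An analyst who accepts this conclusion must decide how much calibration data to collect. The right size ranges from a constant to order $m$, depending on an unknown $k$. The natural response is to add calibration scores until there seem to be enough, and the guarantees above do not cover this. Sequential Monte Carlo testing addresses a related problem \citep{besag1991,sandve2011,gandy2014,zhang2019,fischer2024}. There, null draws are generated for each hypothesis, so the total is at least $m$. A single shared sample can be much smaller than $m$, but its fluctuations move all $p$-values together. The simultaneous bounds of \citet{bates2023} and \citet{song2026} handle these fluctuations over all thresholds at one calibration size. We do not know of an earlier result on the optimal cost of choosing a shared calibration size from the data.

We show that adaptation is possible, that it costs a factor of order $\log\log m$, and that the leading constant can be found exactly. The model is that calibration and null scores are i.i.d.\ and independent of the alternative scores. First, BH applied to Besag--Clifford $p$-values from one shared stream can exceed its level, and an explicit correction restores the bound $\pi_0\alpha$ for every $m$. Second, for fixed levels and $m\to\infty$, this rule attains the smallest worst-case budget with which any sequential procedure can recover the rejections of oracle BH at a lower level. We also compute the best success probability below that budget. It is attained by tossing a coin and then running the same rule at a higher level, or simply rejecting everything. This identifies how far randomization can replace calibration data in the sequential problem. Third, for regular sparse mixtures and rank-based procedures we find the optimal size model by model, for all but a vanishing set of sparsity exponents. To first order it does not depend on $\alpha$.

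The iterated logarithm is familiar from sequential tests of a single mean \citep{farrell1964} and from sample extremes \citep{robbins1972}. Our lower bounds use the argument by disjoint time windows of that literature, in a form close to that of \citet{chen2015}. The use of a pilot stage to choose a sample size goes back to \citet{stein1945}.

Section~\ref{sec:fdr} defines the model and gives the finite-sample guarantee. Section~\ref{sec:failure} shows that uncorrected stopping fails. Section~\ref{sec:minimax} determines the worst-case cost, and Section~\ref{sec:sparse} treats sparse mixtures. All proofs are in the appendices.

\section{Sequential calibration and FDR control}\label{sec:fdr}
\subsection{Model and oracle benchmark}
The test scores $\bS=(S_1,\ldots,S_m)$ are observed at the start, and large scores are evidence against the null. The calibration scores $\bC=(C_1,C_2,\ldots)$ are revealed in order. We assume that
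\begin{equation}\label{eq:model}
 (S_j)_{j\in\cH_0},\,C_1,C_2,\ldots\ \text{ are i.i.d.\ with law }F,\text{ independently of }(S_j)_{j\in\cH_1}.
\end{equation}
The law $F$ is unknown and may have atoms. The joint law of the alternative scores is arbitrary. By de Finetti's theorem, our FDR bounds also hold when the null and calibration scores form an infinite exchangeable sequence given the alternative scores.

Let $\cF_n$ be generated by $\bS$, by $C_1,\ldots,C_n$, and by auxiliary randomness independent of all scores. A \emph{sequential procedure} consists of a finite stopping time $\tau\ge0$ and an $\cF_\tau$-measurable rejection set $\cR$. It is \emph{valid} at level $\alpha\in(0,1)$ if $\FDR\le\alpha$ under every law satisfying (\ref{eq:model}). It is \emph{rank-based} if it uses the scores only through their relative order.

The oracle $p$-values are $p_j=F([S_j,\infty))$. For $0\le\gamma<1$, let $\cR^*_\gamma$ be the set rejected by BH at level $\gamma$ applied to them, and put
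\[
 K=|\cR^*_\gamma|.
\]
In particular, $\cR^*_0=\{j:p_j=0\}$ is the set of perfectly separated signals. The following elementary bound, a version of the rule of \citet{mary2022}, is the benchmark for a fixed size.

\begin{Pro}[Fixed calibration size]\label{prop:fixed}
Assume (\ref{eq:model}), and let $0\le\gamma<\gamma'<1$ and $n\ge1$. On $\{K\ge1\}$,
\[
 \PP\Bigl(\max_{j\in\cR^*_\gamma}P_j^{(n)}>\gamma'K/m\Bigm|\bS\Bigr)\le\frac{4m}{(\gamma'-\gamma)^2\,nK}.
\]
\end{Pro}

Thus conformal BH at level $\alpha>\gamma$ contains $\cR^*_\gamma$ with high probability once $nK/m$ is large. If the order of $K$ is known, no factor depending on $m$ is needed beyond $m/K$.

Throughout we write
\[
 L=\log\log m,\qquad d(x,y)=y-x+x\log(x/y)\quad(x\ge0,\ y>0),
\]
with $0\log0=0$ and $d(x,0)=\infty$ for $x>0$. The function $d$ is the Kullback--Leibler divergence between Poisson laws with means $x$ and $y$.

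\subsection{A step-up rule with a shared stream}
Fix an integer $h\ge1$ and a working level $\beta\in(0,1)$. For $r=1,\ldots,m$, define
\begin{equation}\label{eq:schedule}
 n_r=\Bigl\lceil\frac{hm}{\beta r}\Bigr\rceil-1\ge h,\qquad
 T_r=\text{the $h$th largest of }C_1,\ldots,C_{n_r}.
\end{equation}
The \emph{$(h,\beta)$ rule} examines $r=m,m-1,\ldots,1$, extending the calibration sample to size $n_r$ at each step. It stops at the first $r$ for which at least $r$ test scores exceed $T_r$, and rejects those hypotheses. If there is no such $r$, it stops at $n_1$ and rejects nothing.

If $\nu_j$ is the index of the $h$th calibration score that is at least $S_j$, then $S_j>T_r$ exactly when $h/\nu_j\le\beta r/m$. The rule is therefore BH at level $\beta$ applied to the values $h/\nu_j$ of \citet{besag1991}, all computed from one stream. Define
\begin{equation}\label{eq:c}
 c(h,m)=\min_{x\ge1}\bigl\{x+(1+\log m)\,e^{-h\,d(1,x)}\bigr\}.
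\end{equation}

\begin{Thm}[Finite-sample control]\label{thm:fdr}
Under (\ref{eq:model}), the $(h,\beta)$ rule has the following properties.
\begin{enumerate}[label=(\roman*)]
\item For every $x\ge1$,
\begin{equation}\label{eq:conditional}
 \EE\bigl[\bigl(\EE[\FDP\mid\bC]-\pi_0\beta x\bigr)_+\bigr]\le\pi_0\beta\,(1+\log m)\,e^{-h\,d(1,x)}.
\end{equation}
Hence $\FDR\le\pi_0\beta\,c(h,m)$, and $\beta=\alpha/c(h,m)$ gives $\FDR\le\pi_0\alpha$.
\item Always $\tau<hm/\{\beta(R\vee1)\}$. For $0\le\gamma<\beta$,
\[
 \PP\bigl(\cR\supseteq\cR^*_\gamma,\ \tau K\le hm/\beta\bigm|\bS\bigr)\ge1-e^{-h\,d(1,\gamma/\beta)}.
\]
\end{enumerate}
\end{Thm}

Appendix~\ref{app:fdr} proves the theorem. For $m=10^6$, the choices $x=2.3$ and $x=1.4$ give $c(10,m)<2.5$ and $c(100,m)<1.43$. Inequality (\ref{eq:conditional}) also limits how far the FDR given the realized calibration stream can exceed $\pi_0\beta x$.

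\section{Failure of uncorrected stopping}\label{sec:failure}
Each value $h/\nu_j$ is a valid $p$-value. With independent test scores and a separate stream for each test, BH would need no correction. At a fixed size, sharing the calibration sample also needs none. The combination of sharing and stopping fails already with two tests.

\begin{Pro}[Two-test failure]\label{prop:two}
Let $m=2$, let both hypotheses be null, and let $F$ be continuous. The $(1,0.05)$ rule has $\FDR=44/861>0.05$.
\end{Pro}

By \emph{sampling until rejection} we mean applying BH at level $\alpha$ to $(P_j^{(n)})_{j\le m}$ for $n=1,\ldots,\lceil m/\alpha\rceil$, and stopping at the first nonempty rejection set, if there is one. The smoothed version uses the tie-block values
\begin{equation}\label{eq:tb}
 Q_j^{(n)}=\frac{\#\{i\le n:C_i>S_j\}+U_j\,(1+\#\{i\le n:C_i=S_j\})}{n+1}\le P_j^{(n)},
\end{equation}
where the $U_j$ are independent uniforms, independent of the scores.

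\begin{Pro}[Loss of all control]\label{prop:peek}
Under the complete null with continuous $F$, each of the following has $\FDR\to1$ as $m\to\infty$: sampling until rejection at a fixed level $\alpha$, its smoothed version, and the $(h,\beta)$ rule with fixed $h$ and $\beta$.
\end{Pro}

Appendix~\ref{app:failure} proves both propositions. The stream passes through about $\log m$ scales, and each offers a new chance that the calibration scores leave an unusually large gap at the top. Such a gap looks like a cluster of signals. The convergence in Proposition~\ref{prop:peek} is slow, but it shows that no fixed reduction of the level repairs these procedures.

\section{The worst-case cost of adaptation}\label{sec:minimax}
A procedure adapts to $K$ if it recovers the oracle's rejections within a multiple of $m/K$ calibration scores. For $B>0$, define
\begin{equation}\label{eq:Pi}
 \Pi_m(B)=\sup_{(\tau,\cR)}\ \inf_{\PP}\ \PP\bigl(\cR\supseteq\cR^*_\gamma,\ \tau K\le Bm\bigr).
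\end{equation}
The supremum is over all sequential procedures valid at level $\alpha$. They may be randomized, need not be rank-based, and need not reject in score order. The infimum is over all laws satisfying (\ref{eq:model}). Rejecting everything with probability $\alpha$, without looking at the data, shows that $\Pi_m(B)\ge\alpha$.

\begin{Thm}[Minimax success probability]\label{thm:minimax}
Fix $0\le\gamma<\alpha<1$ and $\lambda>0$. Let $\ell_\lambda>\gamma$ be the unique solution of $\lambda\,d(\gamma,\ell_\lambda)=1$. Then
\begin{equation}\label{eq:limit}
 \lim_{m\to\infty}\Pi_m(\lambda\log\log m)=
 \begin{cases}
 \alpha,&\lambda\le1/d(\gamma,1),\\
 \alpha/\ell_\lambda,&1/d(\gamma,1)<\lambda<1/d(\gamma,\alpha),\\
 1,&\lambda\ge1/d(\gamma,\alpha).
 \end{cases}
\end{equation}
If $\lambda>1/d(\gamma,\alpha)$, the limit is attained by nonrandomized $(h,\beta)$ rules with $\FDR\le\pi_0\alpha$.
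\end{Thm}

The proof is in Appendix~\ref{app:minimax}. The calibration size needed for recovery with probability tending to one is thus
\begin{equation}\label{eq:size}
 \frac{m}{K}\cdot\frac{\log\log m}{\alpha-\gamma-\gamma\log(\alpha/\gamma)}.
\end{equation}
For perfectly separated signals, $\gamma=0$, this is the rank-floor requirement $m/(\alpha K)$ multiplied by $\log\log m$. The limit (\ref{eq:limit}) is then $\max\{\alpha,\min(1,\alpha\lambda)\}$.

The first case of (\ref{eq:limit}) contrasts with Proposition~\ref{prop:fixed}. Suppose $B\to\infty$ and $B=o(\log\log m)$. If the order of $K$ is known, the budget $Bm/K$ gives success with probability tending to one. If it is unknown, no procedure has a better limiting guarantee than one that ignores the data.

In the middle case, the limit is approached by running an $(h,\beta)$ rule of FDR level $\ell$ slightly above $\ell_\lambda$ with probability $\alpha/\ell$, and otherwise rejecting nothing. No more elaborate randomization improves the limit. The least favorable laws are two-group models with a monotone likelihood ratio and null proportion tending to one. They place a small cluster of strong signals above a larger group of weak ones, whose local false discovery rate is just below $\ell_\lambda$.

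\section{Sparse two-group models}\label{sec:sparse}
\subsection{The model and a two-stage procedure}
The least favorable laws of Section~\ref{sec:minimax} have signals on two different scales. We now show that the iterated logarithm remains in standard sparse mixtures, and find the constant for each model.

Suppose each hypothesis is an alternative with probability $\kappa$, independently. Given the labels, the scores are independent, with continuous laws $F$ under the null and $F_1$ under the alternative. The calibration scores are i.i.d.\ $F$, independently of the tests and their labels. Put
\[
 G=(1-\kappa)F+\kappa F_1,\qquad I=\int\log\frac{dF}{dG}\,dF.
\]
All of $F$, $F_1$ and $\kappa$ may depend on $m$. We call a sequence of such models \emph{regular} if
\begin{equation}\label{eq:regular}
 \frac{\log m}{m}\le\kappa\le\frac1{\log m},\qquad
 \frac{dF}{dG}\text{ is nonincreasing},\qquad
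 \liminf_{m\to\infty}\frac I\kappa>0.
\end{equation}
The second condition is the monotone likelihood ratio property. The third holds whenever a fixed fraction of the signals have oracle $p$-values $O(\kappa)$, as Appendix~\ref{app:info} verifies.

The following procedure does not use $F$, $F_1$ or $\kappa$. Put
\[
 m'=\lfloor m/L\rfloor,\qquad a=\lceil L^{2/3}\rceil,\qquad
 \cB=\bigl\{\lfloor a^4(1+1/a)^i\rfloor:i=0,1,\ldots\bigr\}\cap[1,m'/a],
\]
and take $m$ large enough that $L>1$ and $\cB$ is nonempty.
\begin{enumerate}
\item Choose a set $J$ of $m'$ tests uniformly at random. Let $Y_1\ge\cdots\ge Y_{m'}$ be their scores, and put $Y_0=\infty$.
\item For $b\in\cB$ in decreasing order, extend the calibration sample to size $t_b=\lceil(a+1)m'/b\rceil$. Compute
\begin{equation}\label{eq:pilot}
 N_{b,l}=\#\{i\le t_b:Y_{lb}<C_i\le Y_{(l-1)b}\},\qquad D_b=\sum_{l=1}^a d(N_{b,l}\wedge a,\,a).
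\end{equation}
An \emph{alarm} occurs if $D_b\ge L+L^{5/6}$. Let $\sigma$ be the calibration size at the first alarm, or at the last look if there is none.
\item Draw $N=\lceil\sigma/\sqrt L\rceil$ further calibration scores. Using only these, apply BH at level $\alpha$ to the values (\ref{eq:tb}) of the tests outside $J$. Thus $\tau=\sigma+N$.
\end{enumerate}
Without signals, each cell in (\ref{eq:pilot}) would hold about $a$ calibration scores. The statistic $D_b$ measures the shortage. The first stage only has to locate the scale of $\kappa$, after which a much smaller fresh sample completes the test.

\subsection{Matching bounds}
\begin{Thm}[Optimal size in sparse mixtures]\label{thm:sparse}
Fix $\alpha\in(0,1)$ and $\varepsilon\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item The two-stage procedure is rank-based and has $\FDR\le\pi_0\alpha$ under every law satisfying (\ref{eq:model}). Along every regular sequence, and for every fixed $0\le\gamma<\alpha$,
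\[
 \PP\bigl(\tau\le(1+\varepsilon)L/I\bigr)\to1,\qquad
 \EE\bigl|(\cR^*_\gamma\setminus\cR)\cap\cH_1\bigr|=o(\kappa m).
\]
\item Consider any sequence of rank-based procedures valid at level $\alpha$. There are sets $\Theta_m\subseteq(0,1)$, depending only on the procedures and with Lebesgue measure tending to one, such that
\[
 \PP\bigl(\cR\ne\emptyset,\ \tau\le(1-\varepsilon)L/I\bigr)\le\alpha+o(1)
\]
along every regular sequence with $\kappa=m^{-\theta_m}$ and $\theta_m\in\Theta_m$. For valid procedures that are not rank-based, the same holds for the models with $G=\Unif(0,1)$.
\end{enumerate}
\end{Thm}

Appendix~\ref{app:sparse} gives the proof. Before the size $L/I$, the probability of making even one rejection is asymptotically no more than that allowed under the complete null. Just after it, the oracle's true discoveries can be recovered up to a vanishing fraction of the signals. An exceptional set in (ii) is unavoidable, because a fixed size does better at the sparsity for which it was chosen.

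\begin{Coro}[Normal means]\label{cor:normal}
Let $F=N(0,1)$ and $F_1=N(\mu,1)$, where $\mu=\sqrt{2\log(1/\kappa)}+z$ for a fixed real $z$, and let $(\log m)/m\le\kappa\le1/\log m$. This sequence is regular for large $m$, and the critical size in Theorem~\ref{thm:sparse} is
\[
 \frac LI=(1+o(1))\,\frac{\log\log m}{\kappa\,\Phi(z)}.
\]
The two-stage procedure satisfies $\EE|\cR\cap\cH_1|\ge\{\Phi(z)-o(1)\}\kappa m$.
\end{Coro}

This signal strength is the boundary identified by \citet{abraham2024}. They show that $1-\Phi(z)$ is the limiting minimax sum of false discovery and false negative rates there, when the null distribution is known.

\section{Discussion}\label{sec:discussion}
A shared calibration sample can be grown until it is large enough, with finite-sample FDR control and without knowledge of the number of signals. Compared with the fixed size of order $m$ that protects against every sparsity, the saving is a factor of order $K/\log\log m$. Theorems~\ref{thm:minimax} and \ref{thm:sparse} show that the iterated logarithm cannot be removed, either in the worst case or in regular sparse mixtures at most sparsity exponents.

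The two constants differ for a reason. For perfectly separated signals in a pure null background, it suffices to rule out the complete null, which takes $L/\kappa$ scores. In the worst case one must rule out a background whose local false discovery rate is barely above $\alpha$, and this takes $1/\alpha$ times as many.

The optimality statements are first-order limits in $\log\log m$, and the tuning of the two-stage procedure was chosen for the proof. At practical values of $m$, Theorem~\ref{thm:fdr} is the usable result. Two questions remain. One is whether a single procedure attains both constants. The other is the cost of matching the oracle at the full level $\gamma=\alpha$, where (\ref{eq:size}) diverges.

\appendix
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}

\section{Finite-sample bounds}\label{app:fdr}
The function $d$ is homogeneous of degree one, and Taylor's formula in $x$ gives $d(x,y)\ge(x-y)^2/\{2(x\vee y)\}$. We use the Chernoff bounds for a binomial variable $Z$ in the form
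\begin{equation}\label{eq:chernoff}
 \PP(Z\ge x)\le e^{-d(x,y)}\ \text{ if }\EE Z\le y\le x,\qquad
 \PP(Z\le x)\le e^{-d(x,y)}\ \text{ if }x\le y\le\EE Z.
\end{equation}
When $K\ge1$, let $s_*$ be the smallest score in $\cR^*_\gamma$, and put $Z_n=\#\{i\le n:C_i\ge s_*\}$. Since $\bC$ is independent of $\bS$,
\begin{equation}\label{eq:Z}
 Z_n\mid\bS\sim\Bin(n,p_*),\qquad p_*=F([s_*,\infty))\le\gamma K/m.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:fixed}}
\begin{proof}
Put $y=nK/m$. The bound exceeds one unless $(\gamma'-\gamma)y\ge2$, so assume this. The maximum in the statement equals $(1+Z_n)/(n+1)$. If it exceeds $\gamma'K/m$, then $Z_n>\gamma'y-1\ge\gamma y+(\gamma'-\gamma)y/2$. By (\ref{eq:Z}), $Z_n$ has conditional mean at most $\gamma y$ and variance at most $y$. Chebyshev's inequality gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fdr}}
\begin{proof}
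The thresholds $T_r$ are nonincreasing in $r$, so $M(r)=\#\{j:S_j>T_r\}$ is nondecreasing. If $r$ is the largest index with $M(r)\ge r$, then $M(M(r))\ge M(r)$, which forces $M(r)=r$. Hence $R$ equals this index, and $\tau=n_{R\vee1}<hm/\{\beta(R\vee1)\}$.

\emph{Part (i).} For $i\in\cH_0$, let $R_i$ be the rejection count when $S_i$ is replaced by $+\infty$. If $S_i>T_r$, this replacement leaves $M(r')$ unchanged for every $r'\ge r$. Therefore
\[
 \{i\in\cR,\ R=r\}=\{S_i>T_r,\ R_i=r\}.
\]
The score $S_i$ is independent of $(\bC,R_i)$, so
\begin{equation}\label{eq:loo}
 \EE[\FDP\mid\bC]=\sum_{i\in\cH_0}\sum_{r=1}^m\frac{F((T_r,\infty))}{r}\,\PP(R_i=r\mid\bC)
 \le|\cH_0|\max_{r\le m}\frac{F((T_r,\infty))}{r}.
\end{equation}
Represent $C_i=F^{-1}(1-\eta_i)$, where $F^{-1}$ is the quantile function and the $\eta_i$ are independent uniforms. Let $\eta_{h:n}$ be the $h$th smallest of $\eta_1,\ldots,\eta_n$. Then $F((T_r,\infty))\le\eta_{h:n_r}$, including when $F$ has atoms. Also $1/r\le\beta(n_r+1)/(hm)$. Thus (\ref{eq:loo}) is at most $\pi_0\beta W$, where
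\[
 W=\max_{n_m\le n\le n_1}X_n,\qquad X_n=\frac{(n+1)\,\eta_{h:n}}{h}.
\]
Since $\eta_{h:n}\le\eta_{h:n-1}$, we have $X_n-X_{n-1}\le X_n/(n+1)$. It follows that
\[
 (X_n-x)_+-(X_{n-1}-x)_+\le\frac{X_n\ind\{X_n>x\}}{n+1}.
\]
Summing up to the index at which the maximum is attained gives
\begin{equation}\label{eq:telescope}
 (W-x)_+\le X_{n_m}\ind\{X_{n_m}>x\}+\sum_{n=n_m+1}^{n_1}\frac{X_n\ind\{X_n>x\}}{n+1}.
\end{equation}
The variable $\eta_{h:n}$ is $\Beta(h,n+1-h)$, so $\EE X_n=1$. Its size-biased law is $\Beta(h+1,n+1-h)$, the law of $\eta_{h+1:n+1}$. If $hx<n+1$, (\ref{eq:chernoff}) therefore gives
\[
 \EE[X_n\ind\{X_n>x\}]=\PP\Bigl(\Bin\Bigl(n+1,\frac{hx}{n+1}\Bigr)\le h\Bigr)\le e^{-h\,d(1,x)}.
\]
Otherwise the left side is zero. Finally, $n_1+1=\lceil hm/\beta\rceil\le m\lceil h/\beta\rceil=m(n_m+1)$, so the weights $1/(n+1)$ in (\ref{eq:telescope}) sum to at most $\log m$. This proves (\ref{eq:conditional}), and the FDR bound follows by minimizing over $x$.

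\emph{Part (ii).} There is nothing to prove if $K=0$. If $K\ge1$ and $Z_{n_K}<h$, then $T_K<s_*$, so $M(K)\ge K$. Hence $R\ge K$ and $T_R\le T_K<s_*$. This gives $\cR\supseteq\cR^*_\gamma$ and $\tau K\le hm/\beta$. By (\ref{eq:Z}), $Z_{n_K}$ has conditional mean at most $h\gamma/\beta$. Thus (\ref{eq:chernoff}) gives $\PP(Z_{n_K}\ge h\mid\bS)\le e^{-h\,d(1,\gamma/\beta)}$.
\end{proof}

\section{Change of measure and uncorrected stopping}\label{app:failure}
\subsection{A bound that holds at most scales}
Under any reference law, a stopping time can favor only a few scales. At every other scale, the data must supply a log likelihood ratio of nearly $L$ before the procedure stops.

\begin{Lem}\label{lem:scale}
Let $L>1$. Fix a sequential procedure and a law $\PP_0$ under which the calibration scores are i.i.d.\ $F_0$, independently of $\bS$. There is a set $\Theta_m\subseteq(0,1)$ of Lebesgue measure at least $1-3(\log L)/L$ with the following property. Let $\theta\in\Theta_m$ and $\kappa=m^{-\theta}$. Let $\PP$ give $\bS$ the same law as $\PP_0$, with calibration scores i.i.d.\ $F$, independently of $\bS$. Suppose that
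\[
 f=\frac{dF}{dF_0}\le2,\qquad I=\int\log f\,dF\in[\kappa/L,\,2\kappa].
\]
Then, for every $\varepsilon\in(0,1)$,
\[
 \PP\bigl(\cR\ne\emptyset,\ \tau\le(1-\varepsilon)L/I\bigr)
 \le\PP_0(\cR\ne\emptyset)+\frac1{\sqrt L}+Le^{-\varepsilon L/2}+\frac{16}{\varepsilon^2L}.
\]
\end{Lem}

\begin{proof}
Put $w(\theta)=\PP_0(1/L<m^{-\theta}\tau\le L^2)$. For each value of $\tau$, the exponents satisfying these inequalities form an interval of length at most $3(\log L)/\log m$. Hence $\int_0^1w(\theta)\,d\theta\le3e^{-L}\log L$. By Markov's inequality,
\[
 \Theta_m=\{\theta\in(0,1):w(\theta)\le Le^{-L}\}
\]
has the stated measure.

Fix $\theta\in\Theta_m$. The event $\{\cR\ne\emptyset,\ \tau\le1/(L\kappa)\}$ belongs to $\cF_n$ for $n=\lfloor1/(L\kappa)\rfloor$. On this $\sigma$-field the Kullback--Leibler divergence of $\PP$ from $\PP_0$ is $nI\le2/L$. By Pinsker's inequality, the event has $\PP$-probability at most $\PP_0(\cR\ne\emptyset)+L^{-1/2}$.

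It remains to bound the probability of $A=\{1/(L\kappa)<\tau\le(1-\varepsilon)L/I\}$. Since $I\ge\kappa/L$, we have $\PP_0(A)\le w(\theta)$. With $\Lambda_n=\prod_{i\le n}f(C_i)$,
\[
 \PP\bigl(A,\ \Lambda_\tau\le e^{(1-\varepsilon/2)L}\bigr)
 =\EE_0\bigl[\Lambda_\tau;\ A,\ \Lambda_\tau\le e^{(1-\varepsilon/2)L}\bigr]
 \le e^{(1-\varepsilon/2)L}w(\theta)\le Le^{-\varepsilon L/2}.
\]
The function $4d(v,1)-v\log^2v$ vanishes at $v=1$ and has derivative $(2-\log v)\log v$, so it is nonnegative on $[0,2]$. Consequently $\int\log^2f\,dF\le4\int d(f,1)\,dF_0=4I$. Under $\PP$, the process $\log\Lambda_n-nI$ is thus a centered random walk with step variance at most $4I$. On $A\cap\{\Lambda_\tau>e^{(1-\varepsilon/2)L}\}$, it exceeds $\varepsilon L/2$ at some time $n\le L/I$. By Kolmogorov's inequality, this has probability at most $16/(\varepsilon^2L)$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:two} and \ref{prop:peek}}
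\begin{proof}[Proof of Proposition~\ref{prop:two}]
Here $n_2=19$ and $n_1=39$. The rule rejects if both test scores exceed $C_1,\ldots,C_{19}$, or if one exceeds $C_1,\ldots,C_{39}$. The largest of the 41 scores is a test score with probability $2/41$. Otherwise, rejection occurs exactly when the largest score is among $C_{20},\ldots,C_{39}$ and the test scores are the two largest of the remaining group $S_1,S_2,C_1,\ldots,C_{19}$. These two events are independent, with probabilities $20/41$ and $1/210$. Under the complete null,
\[
 \FDR=\PP(\cR\ne\emptyset)=\frac2{41}+\frac{20}{41\cdot210}=\frac{44}{861}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:peek}]
The procedures are rank-based, so we may take $\PP_0$ to be the complete null with $F_0=\Unif(0,1)$. For large $m$, choose $\theta\in\Theta_m\cap(1/4,3/4)$ in Lemma~\ref{lem:scale}. Let $\PP$ be the two-group model with $\kappa=m^{-\theta}$, $F=\Unif(0,1-\kappa)$ and $F_1=\Unif(1-\kappa,1)$. Its test scores are i.i.d.\ uniform and $I=-\log(1-\kappa)$, so the lemma applies.

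With probability tending to one there are at least $\kappa m/2$ alternatives. Each has $p_j=0$, and $Q_j^{(n)}\le P_j^{(n)}=1/(n+1)$ for every $n$. Sampling until rejection, smoothed or not, then rejects by time $\lceil2/(\alpha\kappa)\rceil$. By Theorem~\ref{thm:fdr}(ii) with $\gamma=0$, the $(h,\beta)$ rule rejects by time $2h/(\beta\kappa)$. Both times are below $L/(2I)$ for large $m$. The lemma with $\varepsilon=1/2$ gives $\PP_0(\cR\ne\emptyset)\to1$, and this probability is the FDR under $\PP_0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}
The map $\ell\mapsto d(\gamma,\ell)$ increases strictly from $0$ to $\infty$ on $[\gamma,\infty)$. Thus $\ell_\lambda$ is well defined, and the right side of (\ref{eq:limit}) equals $\alpha/\bar\ell$, where $\bar\ell=\max\{\alpha,\min(1,\ell_\lambda)\}$.

\subsection{Attainment}
\begin{proof}
If $\ell_\lambda\ge1$, stop at time zero and reject everything with probability $\alpha$. Otherwise, take $\ell=\alpha$ if $\ell_\lambda<\alpha$, and any $\ell\in(\ell_\lambda,1)$ if $\ell_\lambda\ge\alpha$. In both cases $\lambda d(\gamma,\ell)>1$. By continuity there are $\gamma<\beta<\ell'<\ell$ with $\lambda d(\beta,\ell')>1$. Put $h=\lfloor\lambda\beta L\rfloor$. Taking $x=\ell'/\beta$ in (\ref{eq:c}) gives
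\[
 \beta\,c(h,m)\le\ell'+\beta(1+e^L)\exp\{-(h/\beta)\,d(\beta,\ell')\}=\ell'+o(1).
\]
For large $m$, the $(h,\beta)$ rule therefore has $\FDR\le\pi_0\ell$. Since $h/\beta\le\lambda L$ and $h\to\infty$, Theorem~\ref{thm:fdr}(ii) shows that the event in (\ref{eq:Pi}), with $B=\lambda L$, has probability tending to one uniformly over all laws.

Run this rule with probability $\alpha/\ell$, and otherwise stop at once and reject nothing. The result has $\FDR\le\pi_0\alpha$, so $\liminf\Pi_m(\lambda L)\ge\alpha/\ell$. If $\ell_\lambda<\alpha$, then $\ell=\alpha$ and no coin is used. Otherwise, let $\ell\downarrow\ell_\lambda$.
\end{proof}

\subsection{The converse}
\begin{proof}
We may assume $\bar\ell>\alpha$. Fix $\ell\in(\alpha,\bar\ell)$ and $\varepsilon>0$ with $\lambda d(\gamma,\ell)<1-2\varepsilon$. Consider any sequence of valid procedures.

A function $q:(0,1)\to[0,1]$ with positive integral defines a two-group model as follows. The test scores are $S_j=1-u_j$, with $u_j$ independent and uniform. Given these scores, hypothesis $j$ is null with probability $q(u_j)$, independently over $j$. Independently of the tests and labels, the variables $1-C_i$ are i.i.d.\ with density $q/\int q$. Given $\cH_0$, this model satisfies (\ref{eq:model}), with a law $F$ that does not depend on $\cH_0$. Hence a valid procedure has $\FDR\le\alpha$ under the model. Its success probability under the model is also at least the infimum in (\ref{eq:Pi}).

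Let $\PP_0$ correspond to
\[
 q_0=\ell\ \text{ on }(0,m^{-1/4}],\qquad q_0=1\ \text{ on }(m^{-1/4},1).
\]
Given all scores and the auxiliary randomness, each hypothesis is null with probability at least $\ell$. Therefore
\begin{equation}\label{eq:background}
 \alpha\ge\EE_0[\FDP]\ge\ell\,\PP_0(\cR\ne\emptyset).
\end{equation}

Apply Lemma~\ref{lem:scale} to $\PP_0$. For large $m$, choose $\theta\in\Theta_m\cap(1/2,3/4)$, and put $\kappa=m^{-\theta}$ and $\gamma_m=(1-1/L)\gamma$. Let $\PP$ correspond to the function $q$ that equals $\gamma_m$ on $(0,\kappa]$ and $q_0$ elsewhere. Write $\pi=\int q_0$ and $\pi'=\int q=\pi-(\ell-\gamma_m)\kappa$. Both are $1-O(m^{-1/4})$. The test scores have the same law under $\PP$ and $\PP_0$. The calibration likelihood ratio is at most $\pi/\pi'\le2$, and
\[
 I=\log\frac{\pi}{\pi'}+\frac{\gamma_m\kappa}{\pi'}\log\frac{\gamma_m}{\ell}
 =\kappa\{d(\gamma,\ell)+o(1)\}.
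\]
Since $0<d(\gamma,\ell)<1$, the conditions of the lemma hold for large $m$.

Let $K_\kappa=\#\{j:u_j\le\kappa\}$. Because $\kappa m\ge m^{1/4}$, we have $K_\kappa/(\kappa m)=1+o_\PP(1/L)$. Under $\PP$, the oracle $p$-values of these tests are at most $\gamma_m\kappa/\pi'$. This is at most $\gamma K_\kappa/m$ with probability tending to one. Hence, with probability tending to one,
\[
 K\ge K_\kappa\ge(1-1/L)\kappa m.
\]
On this event and for large $m$, success in (\ref{eq:Pi}) implies
\[
 \cR\ne\emptyset,\qquad\tau\le\frac{\lambda L}{(1-1/L)\kappa}\le\frac{(1-\varepsilon)L}{I}.
\]
By Lemma~\ref{lem:scale} and (\ref{eq:background}), the success probability is at most $\alpha/\ell+o(1)$. The sequence of procedures was arbitrary, so $\limsup\Pi_m(\lambda L)\le\alpha/\ell$. Letting $\ell\uparrow\bar\ell$ completes the proof.
\end{proof}

\section{Sparse mixtures}\label{app:sparse}
\subsection{The information in one calibration score}\label{app:info}
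Write $u(s)=G((s,\infty))$. Since $G$ is continuous and $F\ll G$, this map almost surely reverses the order of the observed scores without creating ties. The variables $u(S_j)$ are uniform. The variables $u(C_i)$ have density $q/(1-\kappa)$, where $q\in[0,1]$ is the probability that a test at position $u$ is null. In a regular model $q$ is nondecreasing. Also $\int_0^1(1-q)=\kappa$, so $1-q(u)\le\kappa/u$.

Put $g=d(q,1)=1-q+q\log q$. This function is nonincreasing and satisfies $(1-q)^2/2\le g\le(1-q)^2$. In particular $\int g\le\kappa$, and
\begin{equation}\label{eq:info}
 I=\frac{\int g-\kappa}{1-\kappa}-\log(1-\kappa)=\int_0^1g+O(\kappa^2),\qquad
 \int_{M\kappa}^1g\le\frac\kappa M\quad(0<M<1/\kappa).
\end{equation}
For $\kappa\le1/2$ we also have $dF/dG\le(1-\kappa)^{-1}\le2$ and $I\le-\log(1-\kappa)\le2\kappa$.

To verify the sufficient condition stated after (\ref{eq:regular}), suppose a set $A$ of scores has $F_1(A)\ge c_1$ and $F(A)\le c_2\kappa$. Then $G(A)\le(1+c_2)\kappa$ and $\int_A(1-q\circ u)\,dG\ge c_1\kappa$. The Cauchy--Schwarz inequality gives $\int g\ge c_1^2\kappa/\{2(1+c_2)\}$, so $\liminf I/\kappa>0$.

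\subsection{Proof of Theorem~\ref{thm:sparse}(i)}
\begin{proof}
The procedure uses only comparisons between scores, so it is rank-based.

\emph{Validity.} We use Corollary~1 of \citet{deng2026}. It states that, at a fixed calibration size, BH applied to (\ref{eq:tb}) has $\FDR\le\pi_0\alpha$ if the calibration and null scores are jointly exchangeable given the alternative scores. Condition on $J$, on $(S_j)_{j\in J}$, and on $(\sigma,C_1,\ldots,C_\sigma)$. Then $N$ is fixed. The fresh calibration scores and the null scores outside $J$ remain i.i.d.\ $F$ and independent of the alternatives. The conditional FDR is therefore at most $\alpha|\cH_0\setminus J|/(m-m')$, whose mean is $\pi_0\alpha$.

From now on, take a regular sequence and $c>0$ with $c\kappa\le I\le2\kappa$ for large $m$.

\emph{Cell widths.} Let $\Delta_{b,l}=G((Y_{lb},Y_{(l-1)b}])$. This has the law of the $b$th smallest of $m'$ uniforms. Let $\Omega$ be the event that
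\[
 \frac{a}{a+1}\cdot\frac b{m'}\le\Delta_{b,l}\le\frac{a+1}{a}\cdot\frac b{m'}
 \qquad\text{for all }b\in\cB\text{ and }l\le a.
\]
By (\ref{eq:chernoff}), each of these inequalities fails with probability at most $\exp[-b/\{2(a+1)^2\}]\le e^{-a^2/8}$. Moreover $|\cB|\le1+(a+1)e^L$ and $a^2\ge L^{4/3}$. Hence $\PP(\Omega)\to1$.

The first look has size $O(a^2)=o(L/I)$, because $\kappa\le1/\log m$. The last has size of order $m/L^3$, which is much larger than $L/I$, because $\kappa m\ge\log m$. The ratio of successive sizes tends to one uniformly.

\emph{The alarm is not early.} Let $\PP_0$ be the law obtained by drawing the calibration scores from $G$ instead of $F$. Condition on $J$ and $\bS$, and suppose $\Omega$ holds. Under $\PP_0$, the counts $(N_{b,l})_{l\le a}$ are multinomial with means $t_b\Delta_{b,l}\ge a$. For $x\in\{0,\ldots,a\}^a$, put $v_l=x_l/a$. With the convention $0^0=1$,
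\[
 \EE_0\Bigl[\prod_lv_l^{N_{b,l}}\Bigm|J,\bS\Bigr]
 =\Bigl\{1-\sum_l\Delta_{b,l}(1-v_l)\Bigr\}^{t_b}\le\exp\Bigl\{-\sum_l(a-x_l)\Bigr\}.
\]
On the event that $N_{b,l}\wedge a=x_l$ for all $l$, the product equals $\prod_lv_l^{x_l}$. By Markov's inequality, this event has conditional probability at most $\exp\{-\sum_ld(x_l,a)\}$. Summing over the vectors $x$ that cause an alarm, and over $b$, gives
\[
 \PP_0(\Omega,\ \text{some alarm})\le|\cB|\,(a+1)^a\,e^{-L-L^{5/6}}\le\exp\{-(1-o(1))L^{5/6}\}.
\]
On $\cF_n$ with $n\le L^{3/4}/\kappa$, the density of $\PP$ with respect to $\PP_0$ is at most $(1-\kappa)^{-n}\le e^{2L^{3/4}}$. Hence an alarm by time $L^{3/4}/\kappa$ has $\PP$-probability $o(1)$. The last look comes later than this time, so
\begin{equation}\label{eq:notearly}
 \PP(\sigma>L^{3/4}/\kappa)\to1.
\end{equation}

\emph{The alarm is not late.} For large $m$, there is $b\in\cB$ with
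\[
 (1+\varepsilon/2)L/I\le t_b\le(1+3\varepsilon/4)L/I.
\]
Put $w=(a+1)b/(am')$. Then $t_bw/a\to1$, so $w/\kappa$ is of order $a/L$. Thus $w/\kappa\to0$ and $aw/\kappa\to\infty$. Fix $M$ so large that $(1+\varepsilon/2)\{1-1/(cM)\}>1$, and put $l_0=\lfloor M\kappa/w\rfloor$. For large $m$ we have $l_0\le a$.

Condition again on $J$ and $\bS$, with $\Omega$ holding. Let $\bar q_l$ be the average of $q$ over the $l$th cell in the $u$ scale. Under $\PP$, the count $N_{b,l}$ is binomial with mean
\[
 \frac{t_b\Delta_{b,l}\,\bar q_l}{1-\kappa}=a\{\bar q_l+o(1)\},
\]
uniformly in $l$, and with variance at most $2a$. The function $d(\cdot,1)$ is continuous on $[0,1]$. The conditional mean of $|d((N_{b,l}\wedge a)/a,1)-d(\bar q_l,1)|$ is therefore $o(1)$, uniformly in $l$ and on $\Omega$.

The $l$th cell lies in $[0,lw]$ and $d(\cdot,1)$ decreases on $[0,1]$, so $d(\bar q_l,1)\ge g(lw)$. Keep only the first $l_0$ of the nonnegative terms of $D_b$. Since $g$ is nonincreasing and at most one, (\ref{eq:info}) gives
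\[
 D_b\ge a\sum_{l=1}^{l_0}g(lw)-o_\PP(al_0)
 \ge\frac aw\Bigl\{\int_w^{M\kappa}g-o_\PP(\kappa)\Bigr\}
 \ge t_b\Bigl\{I-\frac\kappa M-o_\PP(\kappa)\Bigr\}.
\]
By the choice of $M$, this exceeds $L+L^{5/6}$ with probability tending to one. On that event $\sigma\le t_b$, and so $\tau=\sigma+\lceil\sigma/\sqrt L\rceil\le(1+\varepsilon)L/I$ for large $m$.

\emph{Power.} Fix $\gamma'\in(\gamma,\alpha)$ and $\delta>0$, and put $K'=|\cR^*_\gamma\setminus J|$. Given $\bS$, the mean of $K-K'$ is at most $K/L$. Hence $\alpha K'\ge\gamma'K$ with probability tending to one.

By (\ref{eq:notearly}), $N\kappa\ge L^{1/4}$ with probability tending to one. If also $K\ge\delta\kappa m$, then $NK/m\ge\delta L^{1/4}$. Apply Proposition~\ref{prop:fixed} to the fresh scores, conditionally on $\bS$ and the first stage. Outside an event of probability $o(1)$, either $K<\delta\kappa m$, or all $K'$ members of $\cR^*_\gamma\setminus J$ have second-stage $p$-values at most
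\[
 \gamma'K/m\le\alpha K'/(m-m').
\]
In the latter case BH rejects all of them. Outside the exceptional event, therefore,
\[
 |(\cR^*_\gamma\setminus\cR)\cap\cH_1|\le\delta\kappa m+|J\cap\cH_1|.
\]
We have $\EE|J\cap\cH_1|\le\kappa m/L$. Since $\EE|\cH_1|^2\le2(\kappa m)^2$, the exceptional event contributes $o(\kappa m)$ by the Cauchy--Schwarz inequality. As $\delta$ is arbitrary, the claim follows.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:sparse}(ii) and Corollary~\ref{cor:normal}}
\begin{proof}[Proof of Theorem~\ref{thm:sparse}(ii)]
Let $\PP_0$ be the complete null with $F_0=\Unif(0,1)$, and take $\Theta_m$ from Lemma~\ref{lem:scale}. Validity gives $\PP_0(\cR\ne\emptyset)\le\alpha$. In a regular model with $G=\Unif(0,1)$, the test scores have the same law as under $\PP_0$. For large $m$, we also have $dF/dG\le2$ and $\kappa/L\le I\le2\kappa$. The lemma proves the claim for these models.

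For general $G$, replace every score $s$ by $1-u(s)$. This makes $G$ uniform and leaves $I$ unchanged. It almost surely preserves the order of the scores, and hence the behavior of a rank-based procedure.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:normal}]
For large $m$ we have $\mu>0$, so the likelihood ratio is monotone. Regard $q$ as a function of the score. Since $(1-q)\,dG=\kappa\,dF_1$,
\[
 \frac1\kappa\int_0^1g=\int\frac{d(q,1)}{1-q}\,dF_1.
\]
The integrand lies in $[0,1]$. It tends to one as $q\to0$ and to zero as $q\to1$. At the score $\mu+\xi$,
\[
 \log\frac{1-q}{q}=\log\frac{\kappa}{1-\kappa}+\frac{\mu^2}2+\mu\xi=\mu(\xi+z)-\frac{z^2}2+o(1).
\]
Thus $q\to0$ for $\xi>-z$ and $q\to1$ for $\xi<-z$. Dominated convergence and (\ref{eq:info}) give $I/\kappa\to\Phi(z)$, which also proves regularity.

Put $s=\sqrt{2\log(1/\kappa)}$. The number of alternatives above $s$ is $\{\Phi(z)+o_\PP(1)\}\kappa m$. Their oracle $p$-values are at most $1-\Phi(s)=o(\kappa)$. With probability tending to one, they all belong to $\cR^*_{\alpha/2}$. The power statement now follows from Theorem~\ref{thm:sparse}(i).
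\end{proof}

\end{document}
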